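# A Representation Theorem for Consistent Node Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node embedding is consistent if contracting a network and its features never pushes two embedded nodes apart. We determine the consistent embeddings with values in Euclidean space. For categorical or $\ell_\infty$ features, they are exactly the mixtures of consistent clusterings. For features in Hilbert space, under a mild continuity condition, they are built from the raw features and from Gaussian kernels multiplied by cluster indicators. In both cases the representation is unique, and the graph enters only through clusterings. Consequently, a continuous consistent embedding of vector-featured networks either returns the rescaled features or needs $n-1$ dimensions for some network on $n$ nodes, for every $n$. We then examine which hypotheses can be relaxed.

## 1 Introduction

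Clustering and node embedding both summarize a network, and every clustering can be read as a crude embedding that places each cluster at one point. One expects general embeddings to be far more flexible. Roddenberry, Zhu and Segarra [RZS21] proposed axioms for embedding networks with node features. The central one, *consistency*, asks that a map which contracts both the dissimilarities and the features also contract the embedding. They showed that it conflicts with a form of sensitivity to global structure. Their embeddings may take values in any pseudodissimilarity space, and consistent ones then abound, with shortest-path distance as an example.

In practice, nodes are embedded as vectors. We therefore ask: *which consistent node embeddings are Euclidean?* Three constructions come to mind. One can return the features, pass them through a Gaussian kernel, or cluster the network in a consistent way. These can be combined by multiplying kernels and by mixing. We prove that this produces all of them. Thus, under consistency, a Euclidean embedding can use the graph only by clustering it.

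## 2 Preliminaries

We use the setting of [RZS21]. A *dissimilarity* is a symmetric nonnegative function that vanishes exactly on the diagonal. Fix a feature space $\mathcal S$ with a dissimilarity $\rho$. A *network* $N=(V,d,F)$ consists of a finite nonempty set $V$, a dissimilarity $d$ on $V$, and a map $F:V\to\mathcal S$. We abbreviate $\rho(F(i),F(j))$ to $\rho(i,j)$. A map $\Psi:V\to V'$ between networks is *CoDNI* (contractive and dissimilarity non-increasing) if
$$d'(\Psi i,\Psi j)\le d(i,j)\quad\text{and}\quad\rho(\Psi i,\Psi j)\le\rho(i,j)\qquad\text{for all }i,j\in V.$$

A *marked network* is a triple $a=(N,i,j)$, where $i=j$ is allowed. Put $a^*=(N,j,i)$ and $\rho(a)=\rho(i,j)$. We write $a\to b$ if some CoDNI map sends the marks of $a$ to those of $b$, in order. We write $a\simeq b$ if $a\to b$ and $b\to a$. A *node embedding function* assigns to each marked network an embedded distance $\phi(N,i,j)\ge0$, which is symmetric in $i,j$ and zero when $i=j$.

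We treat two kinds of feature space. The first is the real Hilbert space $\ell_2$, which accommodates feature vectors of every dimension. The second is any *max-closed* space. This means that for all finite $A,B\subseteq\mathcal S$, the set $A\times B$ with dissimilarity $\max\{\rho(s,s'),\rho(u,u')\}$ between $(s,u)$ and $(s',u')$ embeds isometrically in $\mathcal S$. Examples are a single point (no features), an infinite set of labels at mutual distance one, and $\ell_\infty$.

Besides basic functional analysis, we use two classical results.

* **Schoenberg's criterion** [Sch38a]. Let $\psi$ be a symmetric real matrix with zero diagonal. It is a matrix of squared Euclidean distances if and only if $\sum w_iw_j\psi_{ij}\le0$ whenever $\sum w_i=0$. This holds if and only if $(e^{-\beta\psi_{ij}})$ is positive semidefinite (PSD) for all $\beta>0$.
* **The Krein–Milman theorem** [Phe01, Section 1]. Each point of a compact convex subset of a locally convex Hausdorff space is the barycenter of a Radon probability measure on the closure of the extreme points.

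## 3 Main Result

We consider three properties of a node embedding function. The first is the axiom of [RZS21]. It implies their axiom of self-containedness, which we therefore omit.

**Property 1 (Consistency).** If $a\to b$, then $\phi(a)\ge\phi(b)$.

The second says that the embedded distances come from vectors. It places no bound on the dimension.

**Property 2 (Euclidean).** For every network $N$, there are points $z_i$ in some $\mathbb R^m$ with $\phi(N,i,j)=\|z_i-z_j\|$.

The third concerns $\mathcal S=\ell_2$ only. It holds whenever $\phi$ depends continuously on the features.

**Property 3 (Stability).** Obtain $a_\epsilon$ from $a$ by replacing each feature $F(i)$ with $F(i)+\epsilon e_i$, where the $e_i$ are orthonormal and orthogonal to all the features. Then $\phi(a_\epsilon)\to\phi(a)$ as $\epsilon\downarrow0$.

We next describe the building blocks.

**Definition 1.** A *consistent clustering* is a $\{0,1\}$-valued function $C$ on marked networks such that each $C(N,\cdot,\cdot)$ is the indicator of an equivalence relation, and $a\to b$ implies $C(a)\le C(b)$. For max-closed $\mathcal S$, an *elementary kernel* is a consistent clustering. For $\mathcal S=\ell_2$, it is a function
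$$\chi(a)=C(a)\,e^{-t\rho(a)^2},\qquad C\text{ a consistent clustering},\quad 0\le t<\infty.$$

Let $\Omega$ be the set of elementary kernels, with the topology of pointwise convergence. It is compact. Indeed, the consistent clusterings form a closed subset of a product of two-point sets, and letting $t\to\infty$ gives $C(a)1[\rho(a)=0]$, which is again a consistent clustering. Let $\Omega'=\Omega\setminus\{\mathbf 1\}$, where $\mathbf 1$ is the constant kernel.

**Theorem 1.** *Let $\phi$ be a Euclidean node embedding function.*

*(a) Let $\mathcal S$ be max-closed. Then $\phi$ is consistent if and only if there is a Radon measure $\nu$ on $\Omega'$ such that*
$$\phi(N,i,j)^2=\nu\{C: C\text{ separates }i\text{ from }j\text{ in }N\}.\tag{1}$$

*(b) Let $\mathcal S=\ell_2$ and let $\phi$ be stable. Then $\phi$ is consistent if and only if there are $c\ge0$ and a Radon measure $\nu$ on $\Omega'$ such that*
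$$\phi(N,i,j)^2=c\,\|F(i)-F(j)\|^2+\int_{\Omega'}\bigl(1-\chi(N,i,j)\bigr)\,d\nu(\chi).\tag{2}$$

*The data $c$ and $\nu$ do not depend on the network, and are uniquely determined by $\phi$. Conversely, (1) and (2) define consistent Euclidean embeddings whenever their right sides are finite.*

The proof is in Section 6. Stability cannot be removed from part (b), although without it the formula still holds at generic feature scales (Section 7.3).

**Remark 1.** In the categorical language of [RZS21], consistent embeddings are the functors that preserve underlying sets and maps. Theorem 1 describes those whose values are Euclidean. In case (a), it says that they are the nonnegative combinations, at the level of squared distances, of functors into partitions.

## 4 Examples

We apply Theorem 1 to three familiar kinds of embedding.

### 4.1 Single-Linkage and Motif Clusterings

Given a family of marked networks, called motifs, link $i$ and $j$ in $N$ if $a\to(N,i,j)$ for some motif $a$. The connected components of the links form a consistent clustering. Every consistent clustering $C$ arises in this way, from the motifs $\{a:C(a)=1\}$. This is a marked version of the representability of [CM13].

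With features, there are many choices. For instance, one can ask for a path whose steps are short in both $d$ and $\rho$, or for one path of each kind. Without features, only single linkage remains [CM13], and Theorem 1 extends that uniqueness to embeddings. Let $u(N,i,j)$ be the single-linkage distance, that is, the least $\delta$ for which $i$ and $j$ are joined by a path with steps $d\le\delta$.

**Proposition 1.** *If $\mathcal S$ is a single point, the consistent Euclidean embeddings are exactly the functions $\phi=g\circ u$ with $g$ nondecreasing and $g(0)=0$.*

*Proof.* Let $a=(N,i,j)$ with $u(a)=\delta>0$. Let $b_\delta$ be the two-node network with dissimilarity $\delta$, marked at its two nodes. Separating $\{w:u(N,i,w)<\delta\}$ from its complement shows that $a\to b_\delta$. On the other hand, $b_\delta$ maps to each step of an optimal path from $i$ to $j$. Hence $C(a)=C(b_\delta)$ for every consistent clustering, and (1) gives $\phi(a)=\phi(b_\delta)=:g(\delta)$. Consistency makes $g$ nondecreasing.

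Conversely, $u$ is consistent, and hence so is $g\circ u$. On each network, $(g\circ u)^2$ is a nonnegative combination of the functions $1[u\ge\delta]$. Each of these indicates separation by a partition, and so is a squared Euclidean distance. ∎

### 4.2 Path-Based Embedding

Methods based on geodesic distance let small steps accumulate along a path. A consistent Euclidean embedding allows this only through the features of the two endpoints. For $\mathcal S=\ell_2$, let $b_{\delta,r}$ be the two-node network with $d=\delta$ and $\rho=r$, marked at its two nodes.

**Proposition 2.** *Let $\mathcal S=\ell_2$ and let $\phi$ be consistent, Euclidean and stable. There is a function $f$ with the following property. If $i$ and $j$ are joined by a path, of any length, whose steps have $d\le\delta$ and $\rho\le r$, then*
$$f(\rho(i,j))\le\phi(N,i,j)^2\le f(\rho(i,j))+\phi(b_{\delta,r})^2 .$$

*Proof.* Write $\chi=Ce^{-t\rho^2}$. On the open set where $\chi(a)>0$ for some $a$ with $\rho(a)>0$, the parameter $t$ is a continuous function of $\chi$. Elsewhere take $t=0$. Put $f(x)=cx^2+\int(1-e^{-tx^2})\,d\nu$, which is at most $\phi(b_{1,x})^2$. For $a=(N,i,j)$, transitivity along the path gives $C(a)\ge C(b_{\delta,r})$. Therefore
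$$0\le(1-\chi(a))-(1-e^{-t\rho(a)^2})=(1-C(a))e^{-t\rho(a)^2}\le1-\chi(b_{\delta,r}).$$
Now integrate against $\nu$. ∎

### 4.3 Low-Dimensional Embedding

The usual purpose of an embedding is to use few coordinates. Theorem 1 yields an impossibility result for this goal that needs no axiom of graph-awareness.

**Proposition 3.** *Let $\mathcal S=\ell_2$ and let $\phi$ be consistent, Euclidean and stable. Then either $\phi=\sqrt c\,\rho$, or for every $n$ there is an $n$-node network with one-dimensional features whose embedding spans $n-1$ dimensions.*

*Proof.* Suppose $\nu\ne0$. For every marked network $a$, we have $b_{m,m}\to a$ once $m$ is large. Hence the sets $B_m=\{\chi:\chi(b_{m,m})<1\}$, $m\in\mathbb N$, cover $\Omega'$. Fix $m$ with $\nu(B_m)>0$. Let $N$ have nodes $1,\dots,n$, all dissimilarities equal to $m$, and features $m,2m,\dots,nm$ on a line.

Take $\chi=Ce^{-t\rho^2}\in B_m$. For $i<j$, cutting the line between $i$ and $j$ shows that $(N,i,j)\to b_{m,m}$. So if $C(b_{m,m})=0$, the matrix $\chi(N,\cdot,\cdot)$ is the identity. Otherwise $t>0$ and $C$ joins all of $N$, so it is a Gaussian matrix on distinct points. In both cases it is strictly positive definite.

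For nonzero $w$ with $\sum w_i=0$, formula (2) now gives
$$2\Bigl\|\sum w_iz_i\Bigr\|^2=-\sum w_iw_j\phi(N,i,j)^2\ge\int_{B_m}\sum w_iw_j\chi(N,i,j)\,d\nu>0.$$
Thus the $z_i$ are affinely independent. ∎

In particular, suppose a continuous method has an output dimension that depends only on the feature dimension. If it is consistent, it ignores the graph entirely.

## 5 Schoenberg's Theorem

Schoenberg [Sch38b] determined the continuous functions of Hilbert space distance that are again Hilbert space distances. Their squares are
$$c\rho^2+\int_{(0,\infty)}(1-e^{-t\rho^2})\,d\nu(t).$$
This is the form that (2) takes when only the one-cluster clustering is used.

In Theorem 1, the distance between two nodes may depend on all the other nodes, their features, and the dissimilarities among them. The conclusion is that this freedom adds just one factor to Schoenberg's formula, the cluster indicator $C$.

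Our proof begins with a standard device for formulas of this type, which is to show that extreme kernels are multiplicative; see [Tho64, BCR84]. The main work is to identify the multiplicative kernels. For max-closed features the product of networks is idempotent, and this is quick. For Hilbert space features it is not idempotent. There we separate the Gaussian factor from the rest by analytic continuation on an infinite network (Lemma 3), and then prove a zero–one law for what remains (Lemma 4).

## 6 Proof of Theorem 1

Each elementary kernel is PSD on every network, by the Schur product theorem, and is nondecreasing along $\to$. Together with Schoenberg's criterion, this proves the last sentence of the theorem, and so both "if" statements.

Now let $\phi$ be consistent and Euclidean, and also stable in case (b). Fix $\beta>0$ and put $k_0=e^{-\beta\phi^2}$. We show that there is a Radon probability measure $\mu_\beta$ on $\Omega$ with
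$$k_0(a)=\int_\Omega\chi(a)\,d\mu_\beta(\chi)\qquad\text{for all }a.\tag{3}$$
Appendix A derives (1), (2) and uniqueness from this by letting $\beta\downarrow0$.

### 6.1 Extreme Kernels

In case (a), let $\mathcal G$ be the class of networks. In case (b), let it be the class of *generalized networks* $(V,d,F)$. Here $V$ may have any cardinality up to the continuum, $d$ may also vanish off the diagonal, and $F$ takes values in a separable real Hilbert space, which we identify with a subspace of $\ell_2$. We call the networks of Section 2 *ordinary*. All node sets may be taken inside $\mathbb R$, so $\mathcal G$ is a set.

The product $N\otimes N'$ has node set $V\times V'$ and dissimilarity $\max\{d,d'\}$. Its features realize $\max\{\rho,\rho'\}$ in case (a), and are $F\oplus F'$ in case (b). Marks are paired coordinatewise. The projections, the slices $w\mapsto(w,w_0)$ and $w\mapsto(w_0,w)$, and products of CoDNI maps are all CoDNI. Hence $\otimes$ respects $\simeq$, and multiplying by a network with equal marks does not change the $\simeq$-class.

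Let $\mathcal K$ be the set of complex functions $k$ on marked members of $\mathcal G$ such that

* each $k(N,\cdot,\cdot)$ is Hermitian PSD with unit diagonal, and
* $a\simeq b$ implies $k(a)=k(b)$.

This set is convex, and compact under pointwise convergence. We do not require its members to be real or monotone. Let $\mathcal X\subseteq\mathcal K$ be the closed subset on which $k(a\otimes b)=k(a)k(b)$ for all $a,b$.

**Lemma 1.** *Every extreme point of $\mathcal K$ lies in $\mathcal X$. Hence every member of $\mathcal K$ is the barycenter of a Radon probability measure on $\mathcal X$.*

*Proof.* Let $k$ be extreme. Fix $a=(M,u,v)$ and $\lambda\in\mathbb C$ with $|\lambda|=1/2$. Put
$$k_\lambda(b)=\tfrac54k(b)+\bar\lambda\,k(a\otimes b)+\lambda\,k(a^*\otimes b).$$
This function respects $\simeq$. Let $\Phi$ be a system of Gram vectors for $k$ on $M\otimes N$. Then $k_\lambda(N,\cdot,\cdot)$ is the Gram matrix of the vectors $\Phi(u,i)+\lambda\Phi(v,i)$, so it is PSD. Its diagonal is the constant
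$$m_\lambda=\tfrac54+\bar\lambda k(a)+\lambda k(a^*)\ge\tfrac14 .$$
Thus $k_\lambda/m_\lambda\in\mathcal K$. Since $k_\lambda+k_{-\lambda}=\frac52k$, extremality gives $k_\lambda=m_\lambda k$. That is,
$$\bar\lambda\bigl(k(a\otimes b)-k(a)k(b)\bigr)+\lambda\bigl(k(a^*\otimes b)-k(a^*)k(b)\bigr)=0 .$$
Taking one real and one imaginary value of $\lambda$ shows that $k\in\mathcal X$. The second statement follows from the Krein–Milman theorem. ∎

### 6.2 Max-Closed Features

In case (a), a CoDNI map $\Psi$ witnessing $a\to b$ gives a CoDNI map $w\mapsto(w,\Psi w)$ witnessing $a\to a\otimes b$. So $a\simeq a\otimes b$, and every $k\in\mathcal X$ satisfies
$$k(a)=k(a)k(b)\qquad\text{whenever }a\to b.$$
Taking $b=a$ shows that $k$ is $\{0,1\}$-valued. The same identity then shows that $k(a)\le k(b)$. Two unit Gram vectors have inner product one exactly when they are equal, so $k$ is the indicator of an equivalence relation on each network. Hence $\mathcal X\subseteq\Omega$. As $k_0\in\mathcal K$, Lemma 1 proves (3).

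### 6.3 Hilbert Space Features

We first extend $k_0$ to generalized networks by
$$\bar k(b)=\sup\{k_0(a):a\text{ ordinary},\ a\to b\}.$$
This agrees with $k_0$ on ordinary networks and is nondecreasing along $\to$.

To see that it is PSD, let $b=(U,p,q)$. For a finite set $W\ni p,q$ of nodes and $\epsilon>0$, let $U_{W,\epsilon}$ be the restriction of $U$ to $W$, with $d$ replaced off the diagonal by $\max\{d,\epsilon\}$. This is an ordinary network. Every CoDNI map from an ordinary network to $U$ factors through some $U_{W,\epsilon}$. So $k_0(U_{W,\epsilon},p,q)$ increases to $\bar k(b)$ as $W$ grows and $\epsilon\downarrow0$. Thus $\bar k\in\mathcal K$.

We now identify the members of $\mathcal X$. Call a set of nodes *flat* if $d$ vanishes on it and $F$ maps it bijectively onto a convex set. For $s>0$, let $I_s$ be the flat network $[0,\sqrt s]$, marked at its endpoints.

**Lemma 2.** *For each $k\in\mathcal X$ there is $t=t(k)\in[0,\infty]$ such that $k(U,p,q)=e^{-t\rho(p,q)^2}$ whenever $p\ne q$ lie in a common flat subset of $U$.*

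*Proof.* Put $s=\rho(p,q)^2$. Inclusion of the segment from $F(p)$ to $F(q)$, and nearest-point projection onto it, show that $(U,p,q)\simeq I_s$. In particular, $I_s\otimes I_{s'}\simeq I_{s+s'}$, since the product is a flat rectangle marked at opposite corners.

The function $\gamma(s)=k(I_s)$ is real because $I_s\simeq I_s^*$. It satisfies $\gamma(s+s')=\gamma(s)\gamma(s')$ and $|\gamma|\le1$. So it is nonnegative and nonincreasing, and therefore equals $e^{-ts}$ for some $t\in[0,\infty]$. ∎

For the next two lemmas, fix $k\in\mathcal X$ with $t=t(k)<\infty$. For ordinary $a$, put
$$h(a)=k(a)\,e^{t\rho(a)^2}.$$
An *abstract network* is a finite set with two symmetric nonnegative functions $d$ and $\rho$ that vanish on the diagonal. We do not require $\rho$ to be Euclidean, or even a metric. CoDNI maps and the relation $\simeq$ still make sense. The next lemma says that $h$ stays positive semidefinite when networks are glued with no regard for the geometry of their features.

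**Lemma 3.** *For every abstract network $X$ there are unit vectors $(v_x)_{x\in X}$ in a complex Hilbert space such that $\langle v_x,v_y\rangle=h(a)$ whenever $a$ is ordinary and $a\simeq(X,x,y)$.*

*Proof.* If $x=y$, then $a$ has equal marks and $h(a)=1$. So we may assume $|X|\ge2$ and consider only $x\ne y$. For each ordered pair $(x,y)$ that admits an ordinary $a\simeq(X,x,y)$, fix one such $a=(N,i,j)$. The value $h(a)$ does not depend on this choice. Also fix a CoDNI map $\pi:N\to X$ that respects the marks. Take countably many copies of these data, indexed by $\alpha=(x,y,m)$ with $m\in\mathbb N$.

*Construction of a generalized network.* Let $E$ be the orthogonal Hilbert sum of

* a finite-dimensional space $E_\alpha$ for each $\alpha$,
* a line with unit vector $e_\alpha$ for each $\alpha$, and
* a line with unit vector $g_z$ for each $z\in X$.

Place an isometric copy $w\mapsto\sigma_\alpha(w)$ of the features of $N$ in $E_\alpha$, with $\sigma_\alpha(i)=0$. Choose $R>0$ at least as large as every value of $\rho$ on $X$. Define the convex sets
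$$H_z=\{p\in E:\langle p,g_z-g_{z'}\rangle\ge2R\text{ for all }z'\ne z\},$$
$$Q_{\alpha,w}=\{\sigma_\alpha(w)+se_\alpha+s'g_{\pi(w)}:s\ge R,\ s'\ge0\}.$$
Let $A_z$ be the union of $H_z$ and all the quadrants $Q_{\alpha,w}$ with $\pi(w)=z$.

We claim that $\|p-q\|\ge\rho(z,z')$ whenever $p\in A_z$, $q\in A_{z'}$ and $z\ne z'$. The functional $\langle\cdot,g_z-g_{z'}\rangle$ is nonnegative on $A_z$ and nonpositive on $A_{z'}$. If $p\in H_z$ or $q\in H_{z'}$, its values at $p$ and $q$ differ by at least $2R$, so $\|p-q\|\ge\sqrt2R$. Otherwise $p\in Q_{\alpha,w}$ and $q\in Q_{\alpha',w'}$. If $\alpha\ne\alpha'$, their $e_\alpha$-coordinates differ by at least $R$. If $\alpha=\alpha'$, then $\|p-q\|\ge\|\sigma_\alpha(w)-\sigma_\alpha(w')\|\ge\rho(z,z')$, because $\pi$ is CoDNI. This proves the claim.

Let $U$ be the generalized network with nodes $\{(z,p):p\in A_z\}$, features $F(z,p)=p$, and dissimilarity $d(z,z')$ between $(z,p)$ and $(z',q)$. By the claim, the projection $U\to X$ is CoDNI. Let $\Phi(z,p)$ be Gram vectors for $k$ on $U$.

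*Each fiber is Gaussian.* Consider the Gaussian feature map
$$\Gamma(p)=e^{-t\|p\|^2}\bigoplus_{l\ge0}\sqrt{(2t)^l/l!}\;p^{\otimes l},\qquad\langle\Gamma(p),\Gamma(q)\rangle=e^{-t\|p-q\|^2}.$$
Let $\mathcal F$ be the closed complex span of $\Gamma(E)$. The map $\Gamma$ is real-analytic along every line. Consequently, if $B$ has nonempty interior in an affine subspace $P\subseteq E$, then $\Gamma(B)$ and $\Gamma(P)$ have the same closed span. Indeed, a vector orthogonal to $\Gamma(B)$ is orthogonal to $\Gamma$ along every line of $P$ through an interior point of $B$.

The set $\{z\}\times H_z$ is flat, and $H_z$ has nonempty interior in $E$. By Lemma 2, there is a linear isometry $J_z$ on $\mathcal F$ with $\Phi(z,p)=J_z\Gamma(p)$ for $p\in H_z$. Likewise, each quadrant $Q\subseteq A_z$ gives a linear isometry $J_Q$ on the closed span of $\Gamma(Q)$, with $\Phi(z,p)=J_Q\Gamma(p)$ for $p\in Q$.

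These isometries agree on $\Gamma(Q\cap H_z)$. The set $Q\cap H_z$ is the part of $Q$ where $s'\ge2R$, so it has nonempty interior in the plane of $Q$. Hence they agree on $\Gamma(Q)$, and
$$\Phi(z,p)=J_z\Gamma(p)\qquad\text{for all }p\in A_z .$$
Define $v_z=J_z\Gamma(0)$.

*The inner products.* Fix $\alpha=(x,y,m)$, with its network $a=(N,i,j)$. For $s\ge R$, the map $w\mapsto(\pi(w),\sigma_\alpha(w)+se_\alpha)$ is CoDNI from $N$ to $U$. In the other direction, compose the projection $U\to X$ with a map witnessing $(X,x,y)\to a$. This shows that
$$a\simeq\bigl(U,\,(x,se_\alpha),\,(y,\sigma_\alpha(j)+se_\alpha)\bigr).$$
Therefore
$$\bigl\langle J_x\Gamma(se_\alpha),\,J_y\Gamma(\sigma_\alpha(j)+se_\alpha)\bigr\rangle=k(a)\qquad(s\ge R).$$
The left side is real-analytic in $s\in\mathbb R$, so the identity also holds at $s=0$:
$$\langle v_x,J_y\Gamma(\sigma_\alpha(j))\rangle=k(a).$$
As $m$ varies, the vectors $\sigma_\alpha(j)$ are mutually orthogonal and have norm $\rho(a)$. Testing against each $\Gamma(q)$ shows that $\Gamma(\sigma_\alpha(j))$ converges weakly to $e^{-t\rho(a)^2}\Gamma(0)$ as $m\to\infty$. Hence $e^{-t\rho(a)^2}\langle v_x,v_y\rangle=k(a)$. ∎

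**Lemma 4.** *The function $h$ is a consistent clustering.*

*Proof.* Applying Lemma 3 to an ordinary network shows that $h$ is PSD with unit diagonal. In particular, $|h|\le1$.

We use the following gluing construction. Take a finite directed graph with at most one arc between any two vertices, and label each arc by an ordinary marked network with distinct marks. Glue in a fresh copy of each label, identifying its marks with the ends of the arc. Pairs inside a copy keep their values of $d$ and $\rho$. For all other pairs of distinct nodes, set $d$ and $\rho$ equal to a constant exceeding every value in the labels.

This gives an abstract network $X$ that contains each label. A map from $X$ to one of the labels is CoDNI as soon as it is CoDNI on each copy.

*Step 1: $|h|$ takes only the values $0$ and $1$.* Let $a=(N,i,j)$ with $i\ne j$. Put $b=a\otimes a^*$, whose marks are $(i,j)$ and $(j,i)$. Multiplicativity and $\rho(b)^2=2\rho(a)^2$ give $h(b)=|h(a)|^2$. Swapping the two coordinates is CoDNI and exchanges the marks of $b$.

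Take vertices $x_1,\dots,x_m,y_1,\dots,y_m$. Put the label $a$ on every arc $(x_p,y_q)$. Put the label $b$ on the arcs $(x_p,x_q)$ and $(y_p,y_q)$ for $p<q$. We claim that
$$(X,x_p,y_q)\simeq a\quad\text{for all }p,q,\qquad (X,x_p,x_q)\simeq b\simeq(X,y_p,y_q)\quad\text{for }p\ne q.$$
The maps into $X$ are inclusions, preceded by the swap if necessary. The maps out of $X$ are as follows.

* For $(x_p,y_q)$, send all $x$-vertices to $i$ and all $y$-vertices to $j$. Use the identity on copies of $a$.
* For $(x_p,x_q)$, send $x_p$ to $(i,j)$, the other $x$-vertices to $(j,i)$, and all $y$-vertices to $(j,j)$. On copies of $a$ leaving $x_p$, use $w\mapsto(w,j)$. On the other copies of $a$, use $w\mapsto(j,w)$.
* For $(y_p,y_q)$, send $y_p$ to $(i,j)$, the other $y$-vertices to $(j,i)$, and all $x$-vertices to $(i,i)$. On copies of $a$ entering $y_p$, use $w\mapsto(i,w)$. On the other copies of $a$, use $w\mapsto(w,i)$.

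In each case, use the identity, the swap or a constant map on each copy of $b$, as the images of its ends dictate. This proves the claim.

Take the vectors of Lemma 3. The averages $\frac1m\sum v_{x_p}$ and $\frac1m\sum v_{y_q}$ have inner product $h(a)$. Each has squared norm $\frac1m+(1-\frac1m)|h(a)|^2$. Applying Cauchy–Schwarz and letting $m\to\infty$ gives $|h(a)|\le|h(a)|^2$. Thus $|h(a)|\in\{0,1\}$.

*Step 2: if $a\to b$ and $|h(a)|=1$, then $h(b)=1$.* We may assume that $b$ has distinct marks, in which case so does $a$. Take vertices $x,y,z$, with the label $a$ on $(x,y)$ and $(z,y)$, and the label $b$ on $(x,z)$.

Collapsing the copy of $b$ to a point and identifying the two copies of $a$ shows that $(X,x,y)\simeq a\simeq(X,z,y)$. Collapsing the copy on $(z,y)$ and mapping the copy on $(x,y)$ into $b$ shows that $(X,x,z)\simeq b$. Therefore $\langle v_x,v_y\rangle=\langle v_z,v_y\rangle=h(a)$. As $|h(a)|=1$, we get $v_x=h(a)v_y=v_z$. Hence $h(b)=\langle v_x,v_z\rangle=1$.

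Steps 1 and 2, the latter with $b=a$, show that $h$ is $\{0,1\}$-valued. Step 2 then shows that it is nondecreasing along $\to$. Being PSD with unit diagonal, it is the indicator of an equivalence relation on each network. ∎

We can now prove (3). By Lemma 1, $\bar k$ is the barycenter of a measure $\mu$ on $\mathcal X$. By Lemma 4, each member of the open set $\mathcal X_0=\{k:k(I_1)>0\}=\{k:t(k)<\infty\}$ restricts to an elementary kernel on ordinary networks.

Let $a=(N,i,j)$ be ordinary with $i\ne j$, and put $s=2\epsilon^2$. The map sending $j$ to $(j,\sqrt s)$ and every other node $w$ to $(w,0)$ shows that $a_\epsilon\to a\otimes I_s$. Also $a\otimes I_s\to a$. Hence
$$k_0(a_\epsilon)\le\bar k(a\otimes I_s)=\int_{\mathcal X}k(a)e^{-t(k)s}\,d\mu(k)\le k_0(a).$$
Let $\epsilon\downarrow0$. Stability and dominated convergence give $k_0(a)=\int_{\mathcal X_0}k(a)\,d\mu(k)$.

Push $\mu|_{\mathcal X_0}$ forward to $\Omega$ under the continuous restriction map, and place the remaining mass on the clustering into singletons. The resulting probability measure satisfies (3), both for distinct and for equal marks. With Appendix A, this completes the proof of Theorem 1. ∎

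## 7 Relaxations

We consider weakening each of the three properties in turn.

### 7.1 Weak Consistency

The impossibility proof in [RZS21] uses CoDNI maps in both directions. It therefore needs only the following property.

**Property 4 (Weak consistency).** If $a\simeq b$, then $\phi(a)=\phi(b)$.

This involves no inequality, and in general it is weaker than consistency. For Euclidean embeddings with max-closed features, nothing is gained by the relaxation.

**Proposition 4.** *For max-closed $\mathcal S$, every weakly consistent Euclidean embedding is consistent.*

*Proof.* The kernel $e^{-\phi^2}$ lies in $\mathcal K$. By Lemma 1 and Section 6.2, it is an average of consistent clusterings. It is therefore nondecreasing along $\to$. ∎

### 7.2 Targets of Negative Type

A metric has *negative type* if its square root is Euclidean on every finite set. This holds for $L_p$ with $1\le p\le2$ [Sch38a], and for real hyperbolic spaces [FH74]. If $\phi$ comes from embedding nodes into such spaces, then Theorem 1 applies to $\sqrt\phi$. The representations (1) and (2) then hold with $\phi$ in place of $\phi^2$. So consistent hyperbolic embeddings, too, use the graph only through clusterings.

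### 7.3 Dropping Stability

Without stability, part (b) of Theorem 1 survives at generic scales, but not everywhere.

**Proposition 5.** *Let $\mathcal S=\ell_2$.*

*(i) If $\phi$ is consistent and Euclidean, then $\phi^+(a)=\lim_{\epsilon\downarrow0}\phi(a_\epsilon)$ has the form (2). If $F$ is injective, then $\phi=\phi^+$ on $(V,d,\lambda F)$ for all but countably many $\lambda>0$.*

*(ii) Some consistent Euclidean embedding does not have the form (2).*

*Proof.* (i) By consistency, $\phi(a_\epsilon)$ is nondecreasing in $\epsilon$, so the limit exists. It is Euclidean by Schoenberg's criterion. It is consistent because $a\to b$ implies $a_\epsilon\to b_\epsilon$. It is stable because $\phi(a_\epsilon)\le\phi^+(a_\epsilon)\le\phi(a_{2\epsilon})$. So Theorem 1 applies to $\phi^+$.

Now let $F$ be injective, fix two marks, and let $a^\lambda$ have features $\lambda F$. For $\lambda'>\lambda$ and small $\epsilon$, we have $a^{\lambda'}\to(a^\lambda)_\epsilon\to a^\lambda$. Hence $\phi(a^\lambda)=\phi^+(a^\lambda)$ at every continuity point of the monotone function $\lambda\mapsto\phi(a^\lambda)$.

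(ii) A *link* from $i$ to $j$ is a sequence $(i,u,w,j)$ of nodes, possibly with repetitions, such that

* each of its three steps has $d\le1$,
* $F(i)=F(j)=p$ for some $p$, and
* $F(u)$ and $F(w)$ lie in the closed unit ball about $p$.

The link is *tight* if $\rho(u,w)=2$. Its *label* is then the diameter $\{F(u),F(w)\}$ of that ball. Toss an independent fair coin for each label. Keep the tight links whose coin shows heads, and keep all links that are not tight. Let $\phi(N,i,j)^2$ be the probability that the kept links do not connect $i$ to $j$. This is an average over partitions, so $\phi$ is Euclidean.

A CoDNI map induces a nonexpansive map $T$ on the features that occur. It sends links to links, and non-tight links to non-tight links. Fix a center $p$, and suppose that labels $\{q,r\}$ and $\{q',r'\}$ at $p$ satisfy $Tq=Tq'$, $Tr=Tr'$ and $\|Tq-Tr\|=2$. Then $\|q-r'\|\ge2$, which forces $r'=r$, and so $q'=q$.

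Thus the labels at $p$ that stay tight have distinct images, and we may couple their coins with those of their images. Under this coupling, kept links at $p$ map to kept links. Connections from $i$ use only links centered at $F(i)$, so $\phi$ is consistent.

Finally, let $N$ have nodes $0,\dots,6$, with $d=1$ between consecutive nodes and $d=2$ between other distinct nodes. Give them the features $0,e,-e,0,e',-e',0$, where $e,e'$ are orthonormal. Let $N'$ be the restriction to nodes $0,\dots,3$. Then $\phi(N',0,3)^2=\frac12$ and $\phi(N,0,6)^2=\frac34$.

However, $(N',0,3)$ maps to both $(N,0,3)$ and $(N,3,6)$, and all these marks have feature $0$. By transitivity, $\chi(N,0,6)\ge\chi(N',0,3)$ for every elementary kernel $\chi$. Formula (2) would then give $\frac34\le\frac12$. ∎

## 8 Related Work

Our result connects axiomatic work on clustering with the theory of positive definite kernels.

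*Axiomatic approaches.* The axioms and the impossibility theorem of [RZS21] follow the example of Kleinberg [Kle02]. The closest classification is that of Carlsson and Mémoli [CM13], who characterize single linkage among clustering functors on finite metric spaces. They assume that the output is a partition or a dendrogram. We assume only that it is Euclidean, and derive the partitions. Consistent projections onto metrics are characterized in [SCMR19]. Shiebler [Shi20] studies functors whose values are embedding objectives, and factors them through overlapping clusterings.

*Obstructions and monotonicity.* Culbertson, Guralnik and Stiller [CGS18] prove that there is no functorial projection onto cut metrics or tree metrics. Their projections are idempotent and do not increase distances. Proposition 1 and Section 7.2 determine all functors into these classes, with neither assumption. Coester and Huang [CH26] study embeddings whose distances may only decrease along one online sequence of updates. Their embeddings may depend on the history, and their concern is distortion.

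*Cluster kernels.* Kernels of the form found here have been proposed as practical tools. The bagged kernel of [WLI+05] multiplies a base kernel by the frequency with which two points are clustered together. Random partition kernels are studied in [DG14]. These works use the easy direction, that such constructions are PSD. Theorem 1 gives a converse under consistency.

*Integral representations.* The argument of Lemma 1 and the limit in Appendix A adapt standard methods of harmonic analysis on semigroups [BCR84]. That theory represents a kernel by abstract characters, without saying what they are. To our knowledge, their identification with clusterings and Gaussian multiples of clusterings is new.

## 9 Conclusion

We have described all consistent Euclidean node embeddings for max-closed features, and all stable ones for Hilbert space features. Such an embedding carries no information about the graph beyond what consistent clusterings provide. Methods that aim to capture geodesic structure, or to use the graph in few dimensions, must give up one of our hypotheses.

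Two cases are not covered. One is a feature space $\mathbb R^m$ of fixed dimension, where our products and the construction of Lemma 3 are unavailable. The other is the injective consistency of [RZS21], under which maps can no longer fold a large network onto a small one.

## Appendix A: From Kernels to Distances

We deduce the representations and their uniqueness from (3). All networks here are ordinary. Put $\psi=\phi^2$ and $f_a(\chi)=1-\chi(a)$. The functions $f_a$ are continuous and nonnegative on $\Omega$, and their only common zero is $\mathbf 1$.

*Existence.* Let $\nu_\beta$ be the restriction of $\mu_\beta/\beta$ to $\Omega'$. By (3),
$$\int f_a\,d\nu_\beta=\frac{1-e^{-\beta\psi(a)}}{\beta}.\tag{4}$$
This is at most $\psi(a)$, and it tends to $\psi(a)$ as $\beta\downarrow0$.

On each compact subset of $\Omega'$, some finite sum of the $f_a$ is bounded away from zero. So the $\nu_\beta$ are uniformly bounded on that subset. Along a subnet of $\beta\downarrow0$, they therefore converge vaguely to a Radon measure $\nu$ on $\Omega'$. In case (a), $f_a$ is the indicator of a compact open subset of $\Omega'$, and (4) gives (1).

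In case (b), fix a marked network $b$ with $\rho(b)=1$. The measures $f_b\nu_\beta$ have mass at most $\psi(b)$. Along a further subnet, they converge weakly on $\Omega$ to a measure $\tau$. Its restriction to $\Omega'$ is $f_b\nu$, so $\tau=f_b\nu+c\,\delta_{\mathbf 1}$ for some $c\ge0$.

Fix $a$ and put $r=\rho(a)^2$. On the neighborhood $O=\{\chi:\chi(a)>0,\ \chi(b)>0\}$ of $\mathbf 1$, we have $\chi(a)=\chi(b)^r$. Choose a continuous $\eta:\Omega\to[0,1]$ that is supported in $O$ and equals one near $\mathbf 1$. The function $\theta(x)=(1-x^r)/(1-x)$ extends continuously to $(0,1]$, with $\theta(1)=r$. We have
$$f_a=(1-\eta)f_a+\eta\,\theta(\chi(b))\,f_b .$$
The first term is continuous with compact support in $\Omega'$. The coefficient of $f_b$ is continuous on $\Omega$. Passing to the limit in (4) gives
$$\psi(a)=\int(1-\eta)f_a\,d\nu+\int\eta\,\theta(\chi(b))\,d\tau=\int f_a\,d\nu+c\,\rho(a)^2,$$
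which is (2).

*Uniqueness.* Every consistent clustering satisfies $C(a\otimes b)=C(a)C(b)$. The projections give "$\le$", and two slices together with transitivity give "$\ge$". Hence every elementary kernel is multiplicative.

The evaluations $\chi\mapsto\chi(b)$ therefore span a unital algebra that separates the points of $\Omega$. By the Stone–Weierstrass theorem, this algebra is dense in the continuous functions on $\Omega$. Taking $c=0$ in case (a), either representation gives, for all $a$ and $b$,
$$\psi(a\otimes b)-\psi(b)=\int_\Omega\chi(b)\,d\tau_a(\chi),\qquad\tau_a=c\,\rho(a)^2\delta_{\mathbf 1}+f_a\nu .$$
So $\phi$ determines each finite Radon measure $\tau_a$. The atoms at $\mathbf 1$ determine $c$. The open sets $\{f_a>0\}$ cover $\Omega'$, so the measures $f_a\nu$ determine $\nu$. ∎
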